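# A density estimator that matches the kernel oracles at every square-integrable density

Claude

*Autonomous unpublished manuscript*

We construct a single estimator whose mean integrated squared error (MISE) is asymptotically no larger than that of the linear monotone oracle at every fixed probability density in $L_2(\mathbb R)$. It also matches every kernel in $L_1\cap L_2$ of integral one, used with its best bandwidth. At band-limited densities it is asymptotically strictly better than the best of all kernels. The estimator combines blockwise shrinkage with a correction that exploits the correlation between frequencies. We show that the monotone oracle cannot be matched at every density by selecting a bandwidth for the sinc kernel, nor by any rule that leaves the empirical characteristic function asymptotically unchanged on the spectrum. In the Gaussian sequence model, no estimator matches it at every non-zero signal.

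*Keywords:* adaptive density estimation; band-limited densities; blockwise shrinkage; control variates; monotone oracle; sinc kernel

## 1. Introduction

Rigollet (2006) proved that a blockwise Stein estimator of a density mimics the linear monotone oracle up to a remainder term. He deduced a result of Stone's type: the same estimator is asymptotically as good as many different kernels, each used with its best bandwidth. That result requires an integrable characteristic function, and it leaves out the sinc, Epanechnikov and rectangular kernels. We ask whether some estimator needs none of these exceptions. The answer is yes, although it is no for the usual shrinkage rules and no in the Gaussian sequence model from which they are borrowed.

Let $X_1,\dots,X_n$ be independent observations with density $p\in L_2(\mathbb R)$. Write $\mathcal F[f](\omega)=\int e^{i\omega x}f(x)\,dx$, $\varphi=\mathcal F[p]$ and $\varphi_n(\omega)=n^{-1}\sum_je^{i\omega X_j}$. Let $|A|$ denote Lebesgue measure, $\|f\|_A^2=\int_A|f|^2$ and $\|f\|=\|f\|_{\mathbb R}$. We identify a density estimator with its Fourier transform $\hat\varphi$ and use the risk $R_n(\hat\varphi,\varphi)=\mathbb E_p\|\hat\varphi-\varphi\|^2$, which is $2\pi$ times the MISE.

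The estimator with real kernel $K\in L_2$ and bandwidth $h$ is $\lambda\varphi_n$, with weight $\lambda=\mathcal F[K](h\,\cdot)$. Its risk is

$$R_n(\lambda\varphi_n,\varphi)=\int\Big(|1-\lambda|^2|\varphi|^2+\frac1n|\lambda|^2(1-|\varphi|^2)\Big).\tag{1.1}$$

We consider three oracle risks:

- $R_n^K(p)$ is the infimum of (1.1) over $h>0$ for a given kernel $K$.
- $R_n^{\rm mon}(p)$ is the infimum over *monotone weights*, that is, even square-integrable functions with values in $[0,1]$ that are non-increasing on $\mathbb R_+$.
- $R_n^{\rm all}(p)$ is the infimum over all $\lambda\in L_2$.

Call $S=\{\omega:\varphi(\omega)\neq0\}$ the *spectrum* of $p$, and call $p$ *band-limited* if $S$ is bounded. Pointwise minimization in (1.1), as in Watson and Leadbetter (1963), gives

$$nR_n^{\rm all}(p)=\int\frac{n|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\ \uparrow\ V(p)\triangleq\int_S(1-|\varphi|^2)>0.\tag{1.2}$$

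Stone (1984) proved the asymptotic optimality of cross-validation for bounded densities and a class of compactly supported kernels. Dalelane (2005) studied cross-validation over monotone weights. Further oracle inequalities for kernel estimators are due to Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011), Lerasle *et al.* (2016) and Lacour *et al.* (2017).

The closest work to ours is Efromovich (2008). His oracle inequalities for blockwise estimators do not require $\varphi\in L_1$. They give sharp minimaxity over Sobolev and infinitely differentiable classes, and the optimal rate for band-limited densities. For densities that are not band-limited we follow the lines of Rigollet (2006) and Efromovich (2008), and Theorem 2.2 below is an inequality of their type. The new points are that the same estimator can be made efficient at band-limited densities too, and that this needs a device of a different kind.

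The difficulty is as follows. At a band-limited density the sinc kernel has risk of order $1/n$ (Davis 1977; Chacón *et al.* 2007), so even a remainder of order $1/n$ is too large. But a rule that wastes only $o(1/n)$ outside the spectrum cannot see contiguous signals there. This is the mechanism behind Hodges' example and the conflict between AIC and BIC (Yang 2005). We show that such signals can be accumulated into one fixed density at which the rule fails. Some waste of order $1/n$ is therefore unavoidable, and it has to be recovered elsewhere.

It can be recovered because, outside the spectrum, $\varphi_n$ has known mean zero and is correlated with the errors at neighbouring frequencies. It can thus serve as a control variate. The use of known moments to improve empirical means is classical (Haberman 1984; Qin and Lawless 1994). Here the vanishing moments have to be found from the data, and the gain must exceed the cost of finding them at every band-limited density.

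Section 2 constructs the estimator. Section 3 contains the main result, Theorem 3.1, and Section 4 gives the impossibility results. The proof of the one-block inequality is postponed to Section 6. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2. A corrected blockwise estimator

### 2.1. Shrinkage on one block

Put $y=\sqrt n\,\varphi_n$, $\theta=\sqrt n\,\varphi$ and $\zeta=y-\theta$. Direct computation and Hoeffding's inequality give

$$\mathbb E_p\,\zeta(u)\overline{\zeta(v)}=\varphi(u-v)-\varphi(u)\overline{\varphi(v)},\qquad \mathbb E_p|\zeta(u)|^4\le4,\qquad \mathbb P_p(|\zeta(u)|>x)\le4e^{-x^2/4}.\tag{2.1}$$

Let $B$ be a bounded symmetric Borel set of measure $b\ge1$. We keep the very large values of $y$ and apply the rule of Efroimovich and Pinsker (1984) to the rest of the block. Define

$$D=\{\omega\in B:|y(\omega)|\le b^2\},\qquad t=\Big(1-\frac{|D|}{\|y\|_D^2}\Big)\mathbb 1\{\|y\|_D^2>|D|+b^{11/12}\},$$

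and estimate $\theta$ on $B$ by

$$\hat\theta_B\triangleq y\mathbb 1_{B\setminus D}+t\,y\mathbb 1_D.$$

Considering the cases $t=0$ and $t>0$ separately, we see that

$$\|\hat\theta_B-y\|_B^2\le2b.\tag{2.2}$$

The benchmark on $B$ is

$$O_n(B)\triangleq\min_{0\le w\le1}\Big((1-w)^2\|\varphi\|_B^2+\frac{w^2b}{n}\Big)=\frac1n\,\frac{b\|\theta\|_B^2}{b+\|\theta\|_B^2}.$$

**Theorem 2.1.** *There is an absolute constant $b_0\ge2$ such that the following holds whenever $\max(b_0,\|\varphi\|^{12})\le b\le n$.*

(i) *We have $\mathbb E_p\|\hat\theta_B-\theta\|_B^2\le(1+Cb^{-1/12})\,nO_n(B)+Cb^{-8}$.*

(ii) *For all $\omega\in B\setminus S$ we have $\mathbb E_p|\hat\theta_B(\omega)|^2\le Cb^{-8}+\varepsilon_n(B,p)$. Here $\varepsilon_n(B,p)=0$ if $B\cap S=\emptyset$, and $\varepsilon_n(B,p)\to0$ as $n\to\infty$ for fixed $B$ and $p$.*

The proof is in Section 6.

### 2.2. Linear monotone oracle

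Let $B_j=\{\omega:j^2\le|\omega|<(j+1)^2\}$, so that $|B_j|=4j+2$, and let $J=\lfloor n/4\rfloor$. For an integer $k\ge2$ with $2k^2\le n$, consider the blocks

$$(-k^2,k^2),\ B_k,\ B_{k+1},\ \dots,\ B_{J-1}.$$

Define $\tilde\varphi_k$ to be $n^{-1/2}\hat\theta_B$ on each of these blocks $B$, and zero for $|\omega|\ge J^2$. The measure $b_k(\omega)$ of the block containing $\omega$ satisfies

$$\max\big(k,\sqrt{1+|\omega|}\big)\le b_k(\omega)\le n.\tag{2.3}$$

Set

$$\Sigma_n(k)\triangleq\sum_{k\le j<J}O_n(B_j)+\int_{|\omega|\ge J^2}|\varphi|^2.$$

**Theorem 2.2.** *If $k\ge\max(b_0,\|\varphi\|^{12})$ and $2k^2\le n$, with $b_0$ large enough, then*

$$R_n(\tilde\varphi_k,\varphi)\le(1+Ck^{-1/12})\,\Sigma_n(k)+\frac{Ck^2}n.\tag{2.4}$$

*The same inequality holds with $R_n^{\rm mon}(p)$ in place of $\Sigma_n(k)$.*

*Proof.* To obtain (2.4), sum Theorem 2.1(i) over the blocks and bound the benchmark of the first block by $2k^2/n$.

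For a weight $\lambda$ with values in $[0,1]$, we have

$$\Delta_n(\lambda)\triangleq\int(1-\lambda)^2|\varphi|^2+\frac{\|\lambda\|^2}n\le R_n(\lambda\varphi_n,\varphi)+\frac{\|\varphi\|^2}n.\tag{2.5}$$

Let $\lambda$ be monotone. We may assume that its risk is at most $\|\varphi\|^2$, the risk of the zero weight. Then $\|\lambda\|^2\le2n\|\varphi\|^2$, and for $|\omega|\ge J^2$,

$$\lambda(\omega)^2\le\frac{\|\lambda\|^2}{2J^2}\le\frac{C\|\varphi\|^2}n\le\frac Ck.$$

Take $w=\lambda(j^2)$ in the definition of $O_n(B_j)$. This value is at least $\lambda$ on $B_j$ and at most $\lambda$ on $B_{j-1}$. Also $|B_j|\le(1+2/k)|B_{j-1}|$ for $j\ge k$. Hence $\Sigma_n(k)\le(1+Ck^{-1/2})\Delta_n(\lambda)$, and (2.5) finishes the proof. □

### 2.3. The correction

For $u\in\mathbb R$ and $z\in\mathbb C$, let

$$\kappa(u)=\frac1{8(1+|u|)},\qquad\psi(z)=z\,(2|z|-1)_+,\qquad\chi(z)=z\,\mathbb 1\{|z|\le8\}.$$

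Define

$$\gamma_n(u)\triangleq\kappa(u)\,\mathbb 1\{|y(u)|>n^{1/4}\}\int_{u-1}^{u+1}\psi\big(\varphi_n(u-v)\big)\,\chi\big(y(v)\big)\,dv.$$

This predicts the error at a strong frequency $u$ from the values of $y$ at nearby weak frequencies $v$. Since $|\gamma_n|\le16\kappa$, we always have $\|\gamma_n\|^2\le8$.

**Lemma 2.1.** *Let $p$ be band-limited, with $|\varphi|\ge3/4$ on $[-r,r]$ for some $0<r\le1$. Then $\mathbb E_p\|\gamma_n\|_{S^c}^2\to0$, and*

$$\limsup_{n\to\infty}\mathbb E_p\|\zeta-\gamma_n\|_S^2\le V(p)-c\,r^2\int_{S^c}\frac{d\omega}{(1+|\omega|)^3}.$$

*Proof.* Write $N(u)=[u-1,u+1]\setminus S$ and

$$\gamma_n^0(u)=\kappa(u)\mathbb 1_S(u)\int_{N(u)}\psi\big(\varphi(u-v)\big)\chi\big(\zeta(v)\big)\,dv,\qquad m(u)=\int_{N(u)}\big|\psi\big(\varphi(u-v)\big)\big|\,dv.$$

At each point, in probability, $\mathbb 1\{|y|>n^{1/4}\}\to\mathbb 1_S$ and $\psi(\varphi_n)\to\psi(\varphi)$. Moreover, $\chi(y)\to0$ in probability on $S$, and $y=\zeta$ off $S$. By dominated convergence, $\mathbb E_p\|\gamma_n-\gamma_n^0\|^2\to0$. This proves the first assertion and allows us to replace $\gamma_n$ by $\gamma_n^0$ in the second.

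For $v\notin S$, (2.1) gives

$$\Big|\mathbb E_p\,\zeta(u)\overline{\chi(\zeta(v))}-\varphi(u-v)\Big|\le\tfrac18\,\mathbb E_p|\zeta(u)||\zeta(v)|^2\le\tfrac14.$$

Now $\overline{\psi(z)}\,z=|\psi(z)||z|$, and $\psi(z)\neq0$ only if $|z|>1/2$. Therefore, for $u\in S$,

$$\operatorname{Re}\mathbb E_p\,\zeta(u)\overline{\gamma_n^0(u)}\ge\tfrac14\kappa(u)m(u).$$

Since $m\le2$ and $\kappa\le1/8$, Minkowski's inequality gives $\mathbb E_p|\gamma_n^0|^2\le\kappa^2m^2\le\kappa m/4$. It follows that

$$\mathbb E_p\|\zeta-\gamma_n^0\|_S^2\le V(p)-\frac14\int_S\kappa m.$$

It remains to bound the last integral from below, whatever the shape of $S$. On $[-r,r]$ we have $|\psi(\varphi)|\ge3/8$, so Fubini's theorem yields

$$\int_S\kappa m\ge c\int_{\mathbb R_+\setminus S}\frac{|S\cap[v-r,v+r]|}{1+v}\,dv.$$

The continuous function $z\mapsto|S\cap[z,z+r]|$ equals $r$ at zero and vanishes for large $z$. Let $x>0$ be the first point at which it equals $r/2$. Every $v\in[0,x+r]$ lies in an interval $[z,z+r]$ with $0\le z\le x$. Hence

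$$\int_S\kappa m\ge c\,rH,\qquad\text{where}\quad H=\int_{[0,x+r]\setminus S}\frac{dv}{1+v}\ge\frac r{2(1+x+r)}.$$

On the other hand, by the symmetry of $S$,

$$\int_{S^c}\frac{d\omega}{(1+|\omega|)^3}\le2H+\frac1{(1+x+r)^2}\le\frac{4H}r.$$

The last two displays prove the lemma. □

### 2.4. Choice of the first block

The first block must be large in terms of $\|\varphi\|$ and $1/r$. Let $\hat G=\|\varphi_n\|_{[-\sqrt n,\sqrt n]}$. Let $\hat q$ be the smallest $q\ge1$ such that at most $n/32$ of the $|X_j|$ exceed $q$. For $n\ge32$, put

$$\hat k=\min\Big(\big\lceil k_0\{(\hat G+1)^{12}+\hat q^2\}\big\rceil,\ \lceil\log n\rceil\Big),$$

where $k_0\ge b_0$ is an absolute constant chosen in the proof of Theorem 3.1. Our estimator is

$$\varphi_n^*\triangleq\tilde\varphi_{\hat k}-n^{-1/2}\gamma_n.\tag{2.6}$$

It satisfies $\varphi_n^*(-\omega)=\overline{\varphi_n^*(\omega)}$, so its inverse Fourier transform is real.

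If $\hat k\le k$, then $\tilde\varphi_{\hat k}$ and $\tilde\varphi_k$ agree for $|\omega|\ge k^2$. By (2.2) and the bound $\|\gamma_n\|^2\le8$,

$$\|\varphi_n^*-\tilde\varphi_k\|\le Ck/\sqrt n\qquad\text{whenever }\hat k\le k.\tag{2.7}$$

**Theorem 2.3.** *For $n$ larger than an absolute constant and every density with $\|\varphi\|^{12}\le\log n$,*

$$R_n(\varphi_n^*,\varphi)\le\big(1+C(\log n)^{-1/12}\big)R_n^{\rm mon}(p)+\frac{C(\log n)^3}n.$$

*Proof.* Apply Theorem 2.2 and (2.7) with $k=\lceil\log n\rceil$, and use $(u+v)^2\le(1+1/k)u^2+(1+k)v^2$. □

Pinsker's weights are monotone, and $\|\varphi\|$ is bounded on every Sobolev class of positive smoothness. Thus $\varphi_n^*$ asymptotically attains Pinsker's bound on all these classes, as does the estimator of Efromovich (2008). The pointwise result that follows does not come at the expense of sharp minimax adaptation.

## 3. Application to kernel density estimation

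**Theorem 3.1.** *The estimator (2.6) has the following properties at every fixed probability density $p\in L_2(\mathbb R)$.*

(a) *It matches the monotone oracle, and hence the sinc kernel with its best bandwidth:*

$$\limsup_{n\to\infty}\frac{R_n(\varphi_n^*,\varphi)}{R_n^{\rm mon}(p)}\le1.$$

(b) *For every real kernel $K\in L_1\cap L_2$ with $\int K=1$,*

$$\limsup_{n\to\infty}\frac{R_n(\varphi_n^*,\varphi)}{R_n^K(p)}\le1.$$

(c) *If $p$ is band-limited, then*

$$\limsup_{n\to\infty}\frac{R_n(\varphi_n^*,\varphi)}{R_n^{\rm all}(p)}<1.$$

We first show that remainders of order $1/n$ are harmless when the spectrum is unbounded.

**Lemma 3.1.** *Suppose that $p\in L_2$ is not band-limited, and let $K$ be as in (b). Then $nR_n^{\rm mon}(p)\to\infty$ and $nR_n^K(p)\to\infty$. Moreover, $\limsup_n\Sigma_n(k)/R_n^K(p)\le1$ for every fixed $k$.*

*Proof.* Both oracle risks tend to zero, as the bandwidth $n^{-1/2}$ shows.

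Let $\lambda_n$ be monotone weights with risk at most $2R_n^{\rm mon}(p)$. For each $x>0$, this risk is at least $(1-\lambda_n(x))^2\int_{|\omega|>x}|\varphi|^2$, and the integral is positive. Hence $\lambda_n(x)\to1$. So $\|\lambda_n\|\to\infty$, and (2.5) gives $nR_n^{\rm mon}(p)\to\infty$.

Next let $\mu$ be the projection of $\mathcal F[K]$ onto $[0,1]$. It is even and continuous, it vanishes at infinity, and $\mu(0)=1$. This projection does not increase (1.1), as observed by Cline (1988). We can therefore choose $h_n$ such that $\lambda_n=\mu(h_n\cdot)$ has risk at most $(1+o(1))R_n^K(p)$.

Fix $\varepsilon\in(0,1)$, and choose $A$ such that $\mu\le\varepsilon$ outside $[-A,A]$. The risk of $\lambda_n$ is at least $(1-\varepsilon)^2\int_{|\omega|>A/h_n}|\varphi|^2$, so $h_n\to0$. Since $\|\lambda_n\|^2=\|\mu\|^2/h_n$, inequality (2.5) gives

$$nR_n^K(p)\to\infty,\qquad nh_n\to\infty,\qquad\Delta_n(\lambda_n)\le(1+o(1))R_n^K(p).$$

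Consider the blocks $B_j$ that meet $[-A/h_n,A/h_n]$. They have measure $O(h_n^{-1/2})$, and they satisfy $j<J$ for large $n$. By uniform continuity, the oscillation of $\lambda_n$ on them tends to zero uniformly. Let $\bar\lambda_n=\sup_{B_j}\lambda_n$ on each of these blocks, and $\bar\lambda_n=0$ elsewhere. Then

$$1-\bar\lambda_n\le\frac{1-\lambda_n}{1-\varepsilon},\qquad\|\bar\lambda_n\|^2\le\|\lambda_n\|^2+o(1/h_n).$$

Thus $\Sigma_n(k)\le\Delta_n(\bar\lambda_n)\le\{(1-\varepsilon)^{-2}+o(1)\}\Delta_n(\lambda_n)$. Let $\varepsilon\to0$. □

*Proof of Theorem 3.1.* We begin by locating $\hat k$. Let $q_1$ be the smallest $q\ge1$ with $\mathbb P_p(|X_1|>q)\le1/16$, and define $q_2$ in the same way with $1/64$. By Hoeffding's inequality, $q_1\le\hat q\le q_2$ except with probability $2e^{-cn}$.

The variable $\|\varphi_n-\varphi\|_{[-\sqrt n,\sqrt n]}$ has mean $O(n^{-1/4})$. It changes by at most $Cn^{-3/4}$ when one observation is changed. By the bounded differences inequality, for large $n$ we have $|\hat G-\|\varphi\||\le1$ except with probability $e^{-c\sqrt n}$.

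Consequently there are integers $k_1\le k_2$, depending only on $p$, such that

$$k_1\ge k_0(\|\varphi\|^{12}+q_1^2)$$

and the event $\mathcal E_n=\{k_1\le\hat k\le k_2\}$ fails with probability $O(e^{-c\sqrt n})$. The loss of $\varphi_n^*$ is always $O(n^2)$. The complement of $\mathcal E_n$ therefore contributes $o(1/n)$ to the risk.

Suppose first that $p$ is not band-limited. For fixed $k\ge k_2$, (2.7) gives

$$R_n(\varphi_n^*,\varphi)^{1/2}\le R_n(\tilde\varphi_k,\varphi)^{1/2}+O(n^{-1/2}).$$

By Theorem 2.2 and Lemma 3.1, the upper limits in (a) and (b) are at most $1+Ck^{-1/12}$. Letting $k\to\infty$ proves both statements.

Suppose now that $p$ is band-limited. It suffices to prove (c), since $R_n^{\rm all}$ is the smallest of the three oracle risks. Fix $k\in[k_1,k_2]$. For $\omega\in S$ and large $n$, with $b=b_k(\omega)$,

$$\sqrt n\,|\tilde\varphi_k(\omega)-\varphi_n(\omega)|\le b^2\,\mathbb 1\{|y(\omega)|\le b^2\}.$$

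The right-hand side is bounded on $S$ and tends to zero in probability. Hence $n\mathbb E_p\|\tilde\varphi_k-\varphi_n\|_S^2\to0$.

Put $r=1/(8q_1)$. For $|\omega|\le r$ we have $|\varphi(\omega)-1|\le|\omega|q_1+2/16\le1/4$, so Lemma 2.1 applies. Write $T=\int_{S^c}(1+|\omega|)^{-3}d\omega>0$. Since $\hat k$ takes finitely many values on $\mathcal E_n$, we obtain

$$\limsup_n\,n\mathbb E_p\|\varphi_n^*-\varphi\|_S^2\le V(p)-\frac{cT}{q_1^2}.\tag{3.1}$$

Outside $S$ we use Theorem 2.1(ii). Only finitely many blocks meet $S$, and (2.3) gives $b_k(\omega)^{-8}\le k^{-2}(1+|\omega|)^{-3}$. Thus

$$\limsup_n\,n\mathbb E_p\|\tilde\varphi_k\|_{S^c}^2\le CT/k^2.$$

Sum this over $k_1\le k\le k_2$ and use the first assertion of Lemma 2.1. This gives

$$\limsup_n\,n\mathbb E_p\|\varphi_n^*-\varphi\|_{S^c}^2\le\frac{CT}{k_1}\le\frac{CT}{k_0q_1^2}.\tag{3.2}$$

The constants in (3.1) and (3.2) depend on neither $p$ nor $k_0$. Choose $k_0\ge\max(b_0,2C/c)$. Adding the two bounds, we find

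$$\limsup_n\,nR_n(\varphi_n^*,\varphi)\le V(p)-\frac{cT}{2q_1^2}<V(p).$$

In view of (1.2), this proves (c). □

The estimator can be made a probability density. Project its inverse Fourier transform onto the closed convex set $\{f\in L_2:f\ge0,\ \int f\le1\}$, and spread the missing mass uniformly over $[0,n^2]$. The first step does not increase the integrated squared error, and the second increases it by at most $3/n^2$. Theorem 3.1 is unaffected.

## 4. Impossibility results

Call a kernel *flat-top* if its Fourier transform is a monotone weight equal to one near the origin. The sinc kernel is an example.

Call an estimator $\hat\varphi$ *faithful* if, at every band-limited density, $\sqrt n(\hat\varphi(\omega)-\varphi_n(\omega))\to0$ in probability for almost every $\omega\in S$. Stein and Efroimovich–Pinsker rules with fixed blocks and thresholds are faithful. So is the estimator of Rigollet (2006) when its first block has length $o(\sqrt n)$, and so is our uncorrected estimator $\tilde\varphi_{\hat k}$. By (3.2), the excess risk of the latter at band-limited densities can be made small. The next theorem shows that it cannot be removed by a better choice of blocks or thresholds.

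Let $\mathcal P$ be the set of probability densities in the Schwartz space. With the Schwartz topology, it is completely metrizable.

**Theorem 4.1.** *Suppose that either*

(i) *$K$ is flat-top and $\hat\varphi=\mathcal F[K](\hat h\,\cdot)\varphi_n$ for an arbitrary data-driven bandwidth $\hat h$; or*

(ii) *$K$ is the sinc kernel and $\hat\varphi$ is any faithful estimator.*

*If $\limsup_nR_n(\hat\varphi,\varphi)/R_n^K(p)\le1$ at every band-limited $p\in\mathcal P$, then this upper limit is infinite on a dense $G_\delta$ subset of $\mathcal P$.*

*Proof.* Let $\mathcal P_0$ consist of the densities in $\mathcal P$ whose spectrum is a subset of full measure of some bounded interval $(-s,s)$. This set is dense. Indeed, take $g\in\mathcal P$ with $\mathcal F[g]$ positive on $(-1,1)$ and zero elsewhere. The characteristic functions

$$\mathcal F[g](\omega/s)\,\{(1-\eta)\varphi(\omega)+\eta\}$$

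approximate $\varphi$ when $s$ is large and then $\eta$ is small. For all but countably many $\eta$, they are non-zero almost everywhere on $(-s,s)$.

Rescale $\mu=\mathcal F[K]$ so that $\mu=1$ on $[0,1)$ and $\mu<1$ on $(1,\infty)$. Fix $p\in\mathcal P_0$ and put $I=\{2s\le|\omega|\le4s\}$. We claim that, for some $\alpha<1$,

$$\mathbb P_p\big(\|\hat\varphi\|_I\le\alpha\|\varphi_n\|_I+n^{-1/2}\big)\to1.\tag{4.1}$$

Write $v_n(\omega)=n\mathbb E_p|\hat\varphi(\omega)-\varphi(\omega)|^2$ and $v(\omega)=\mu(\omega/s)^2(1-|\varphi(\omega)|^2)$. Comparison with the bandwidth $1/s$ shows that

$$\limsup_n\int v_n\le\int v.\tag{4.2}$$

In case (ii), faithfulness and (2.1) give $\liminf v_n\ge v$ almost everywhere on $(-s,s)$, and $v$ vanishes outside $[-s,s]$. Fatou's lemma and (4.2) imply $\int_Iv_n\to0$. This proves (4.1) with $\alpha=0$.

In case (i), take $0<s'<s''<s$. If $1/\hat h<s'$, the weight is at most $\mu(s''/s')<1$ on $\{s''<|\omega|<s\}$, where $\varphi$ has positive norm. Since the risk tends to zero, $\mathbb P_p(1/\hat h<s')\to0$. As $\mu$ is monotone, and hence continuous almost everywhere, it follows from (2.1) that $\liminf v_n\ge v$ almost everywhere on $\mathbb R$.

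Suppose that $\mathbb P_p(1/\hat h>3s/2)$ stays bounded away from zero along a subsequence. On this event the weight equals $1>\mu(\omega/s)$ for $s<|\omega|<3s/2$. The Gaussian limit of $\zeta(\omega)$ has no atom at zero. So along the subsequence, $\liminf v_n>v$ almost everywhere on that set, which contradicts (4.2) by Fatou's lemma. Hence (4.1) holds with $\alpha=\mu(4/3)$.

Now fix $a>0$. For large $n$,

$$p^{(n)}(x)=p(x)\{1+an^{-1/2}\cos(3sx)\}$$

is a density, and $p^{(n)}\to p$ in $\mathcal P$. The likelihood ratio of the $n$-samples has second moment at most $e^{a^2}$ under $p$, so (4.1) also holds under $p^{(n)}$. Under $p^{(n)}$ we have $\|\theta\|_I=a\|\varphi\|/\sqrt2$, where $\varphi$ still denotes $\mathcal F[p]$. Also $\|\zeta\|_I^2\le8s$ with probability at least $1/2$. Thus $n$ times the risk at $p^{(n)}$ is at least

$$\big(\tfrac12-o(1)\big)\Big((1-\alpha)a\|\varphi\|/\sqrt2-\sqrt{8s}-1\Big)_+^2.$$

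On the other hand, the bandwidth $1/(4s)$ gives $nR_n^K(p^{(n)})\le4s\|\mu\|^2$. Since $a$ is arbitrary, the set

$$U_L=\{p\in\mathcal P:R_n(\hat\varphi,\varphi)>L\,R_n^K(p)\text{ for some }n\ge L\}$$

is dense for every integer $L$. It is also open: the risk is lower semicontinuous in $p$ by Fatou's lemma, and $R_n^K$ is an infimum of continuous functions. Baire's theorem, applied to $\bigcap_LU_L$, completes the proof. □

In the Gaussian sequence model the coordinates are independent. No control variate is available, and the obstruction applies to every estimator.

**Theorem 4.2.** *Let $Y_j=\vartheta_j+n^{-1/2}\xi_j$, $j\ge1$, with independent standard normal $\xi_j$. Let $r_n(\vartheta)=\min_{m\ge0}\{m/n+\sum_{j>m}\vartheta_j^2\}$. No sequence of estimators satisfies*

$$\limsup_n\mathbb E_\vartheta\|\hat\vartheta-\vartheta\|^2/r_n(\vartheta)\le1\qquad\text{for all }\vartheta\in\ell_2\setminus\{0\}.$$

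The monotone oracle risk is at most $r_n$, so it cannot be matched either.

*Proof.* Suppose that such estimators exist. Every closed cube in $\mathbb R^m\setminus\{0\}\subset\ell_2$ contains a point at which

$$\limsup_n\,n\sum_{j\le m}\mathbb E_\vartheta(\hat\vartheta_j-\vartheta_j)^2\ge m.$$

Otherwise, by lower semicontinuity and Baire's theorem, these quantities would be bounded by a number smaller than $m$, uniformly on some ball and for all large $n$. This would contradict the local minimax bound for a normal mean.

At such a point $nr_n\le m$, so $n\mathbb E_\vartheta\hat\vartheta_{m+1}^2\to0$ along a subsequence. Replace $\vartheta_{m+1}=0$ by $a/\sqrt n$. By contiguity, $n$ times the risk at the new point is at least $a^2-o(1)$ along the subsequence, whereas $nr_n\le m+1$ there. The analogues of the sets $U_L$ are therefore open and dense in $\ell_2\setminus\{0\}$. They have a common point, which is a contradiction. □

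Finally, Theorem 3.1(b) does not extend to all square-integrable kernels. The reason is the logarithmic cost of locating a sparse signal (Donoho and Johnstone 1994).

**Proposition 4.1.** *For every sequence of estimators $\hat\varphi$, there are a bounded density $p$ and a kernel $K\in L_2$, with $\mathcal F[K]=1$ near zero, such that $\limsup_nR_n(\hat\varphi,\varphi)/R_n^K(p)=\infty$.*

*Proof.* Fix $p_0\in\mathcal P$ with spectrum in $[-1,1]$, and put $G=\|\mathcal F[p_0]\|$. We construct inductively

$$p_l(x)=p_0(x)\Big(1+\sum_{i\le l}a_i\cos N_ix\Big),\qquad\sum_ia_i\le\tfrac12.$$

Let $N_0=0$ and $H_l=N_{l-1}+1$. At step $l$, choose an integer $M\ge4$ with $\log M\ge lH_l$. Then choose a large $n_l$ and put $a_l^2=\log M/(20n_l)$.

The $M$ candidates $N_l\in\{3jH_l:1\le j\le M\}$ give characteristic functions at mutual distance $a_lG$. Their $n_l$-samples have Kullback divergence at most $2n_la_l^2=(\log M)/10$ from that of $p_{l-1}$. By Fano's inequality, one candidate has risk at least $cG^2lH_l/n_l$, and we select it.

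Take the later $n_i$ so large that half of this bound persists at $p=\lim p_l$, which is possible by lower semicontinuity, and that $\sum_{i>l}a_i^2\le1/n_l$. Let $\mathcal F[K]$ be the indicator of

$$[-1,1]\cup\bigcup_l\big\{\omega:\big||\omega|-N_l/H_l\big|\le1/H_l\big\}.$$

This set has measure at most $8$, because $H_{l+1}\ge3H_l$. The bandwidth $1/H_l$ gives $R_{n_l}^K(p)\le(8H_l+G^2)/n_l$. The ratio of risks therefore tends to infinity along $(n_l)$. □

## 5. Conclusion

One estimator matches the linear monotone oracle, and every kernel in $L_1\cap L_2$ of integral one, at each square-integrable density. It also retains sharp adaptation over Sobolev classes. The correlation between frequencies, which the analogy with the Gaussian sequence model discards, is what makes this possible. Theorem 3.1 is pointwise in $p$, and no uniformity is claimed beyond Theorem 2.3. The exponents and constants were chosen to keep the proofs short and are not intended for practical use.

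## 6. Proof of Theorem 2.1

Throughout this section, $\max(b_0,\|\varphi\|^{12})\le b\le n$ and $b_0$ is sufficiently large. We write $\langle f,g\rangle_A=\operatorname{Re}\int_A\bar fg$.

We use the following form of Talagrand's inequality (Klein and Rio 2005, Theorems 1.1 and 1.2). Let $Z=\sup_g\sum_{j\le n}g(X_j)$, where $g$ ranges over a countable class of centred functions with $|g|\le U$ and $n\mathbb E_pg(X_1)^2\le\sigma^2$. Then

$$\mathbb P_p(|Z-\mathbb E_pZ|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+4U\mathbb E_pZ+3Ux}\Big).\tag{6.1}$$

**Lemma 6.1.** *Let $F\subset B$ be a non-random Borel set. With probability at least $1-C\exp(-cb^{1/12})$,*

$$\big|\|\zeta\|_F^2-|F|\big|\le Cb^{5/6},\qquad|\langle\theta,\zeta\rangle_F|\le b^{1/3}\|\theta\|_F,\qquad\int_B|\zeta|^2\mathbb 1\{|\zeta|>\sqrt b\}\le1.$$

*Proof.* For $f$ in the unit ball of $L_2(F)$, let $g_f(x)=n^{-1/2}\langle f,e^{i\cdot x}-\varphi\rangle_F$. Then $|g_f|\le2\sqrt{b/n}\le2$. By $2|f(u)f(v)|\le|f(u)|^2+|f(v)|^2$ and the Cauchy–Schwarz inequality,

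$$n\mathbb E_pg_f(X_1)^2\le\iint_{F\times F}|f(u)f(v)\varphi(u-v)|\,du\,dv\le\|\varphi\|\sqrt b\le b^{7/12}.$$

Take the supremum over a countable dense set of such $f$. It equals $Z=\|\zeta\|_F$, whose mean is at most $\sqrt b$. By (6.1),

$$\mathbb P_p(|Z-\mathbb E_pZ|\ge x)\le2\exp\{-x^2/(10b^{7/12}+6x)\}.$$

Integration gives $\operatorname{Var}Z\le Cb^{7/12}$, so that

$$0\le|F|-(\mathbb E_pZ)^2=\|\varphi\|_F^2+\operatorname{Var}Z\le Cb^{7/12}.$$

Taking $x=b^{1/3}$ proves the first assertion. The second is trivial if $\|\theta\|_F=0$. Otherwise it is (6.1) for the single function $g_f$ with $f=\theta/\|\theta\|_F$. The third follows from (2.1) and Markov's inequality. □

*Proof of (i).* The set $D$ is random, and we compare it with

$$F=\{\omega\in B:|\theta(\omega)|\le b^2/2\}.$$

Let $\mathcal G$ be the event on which the conclusions of Lemma 6.1 hold for both $F$ and $B$. By (2.2), the loss on $B$ is at most $2\|\zeta\|_B^2+4b$, and by (2.1) this has second moment at most $Cb^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $Cb^{-8}$ to the risk.

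Write

$$a=\|\theta\|_D^2,\qquad d=|D|,\qquad E=\|y\|_D^2,\qquad L=\|\hat\theta_B-\theta\|_D^2,\qquad O=nO_n(B).$$

The loss on $B$ equals $L+\|\zeta\|_{B\setminus D}^2$. We first show that, on $\mathcal G\cap\{a\le b^2\}$,

$$L\le(1+Cb^{-1/12})\,O\qquad\text{and}\qquad L\le\|\zeta\|_D^2+Cb^{11/12}.\tag{6.2}$$

On $F\setminus D$ we have $|\zeta|>b^2/2\ge\max(|\theta|,\sqrt b)$. By the third assertion of Lemma 6.1, each of $|F\setminus D|$, $\|\theta\|_{F\setminus D}$ and $\|\zeta\|_{F\setminus D}$ is at most one. Next, $|D\setminus F|\le4a/b^4\le4/b^2$, and therefore $\|\zeta\|_{D\setminus F}^2\le b|D\setminus F|+1\le2$. The first two assertions of the lemma now give

$$\big|\|\zeta\|_D^2-d\big|\le Cb^{5/6},\qquad|\langle\theta,\zeta\rangle_D|\le b^{1/3}(\sqrt a+1)+1+\sqrt{2a}.\tag{6.3}$$

In particular, both $|E-a-d|$ and $|\langle\theta,\zeta\rangle_D|$ are at most

$$\delta\triangleq Cb^{1/3}(\sqrt b+\sqrt a).$$

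Note that $\delta\le a/2+Cb^{5/6}$.

If $t=0$, then $a\le b^{11/12}+\delta$, so $L=a\le3b^{11/12}$. Since $a=(1+a/b)\,ab/(a+b)$ and $ab/(a+b)\le O$, both bounds in (6.2) follow.

If $t>0$, then $a\ge b^{11/12}-\delta$, so $a\ge b^{11/12}/2$. For large $b$ this implies $\delta\le(a+d)/2$, and hence $E\ge(a+d)/2$. With $t^*=a/(a+d)$, we get

$$1-t\le\frac{2d}{a+d},\qquad|t-t^*|\le\frac{2d\delta}{(a+d)^2},\qquad\frac{d\delta}{a+d}\le Cb^{5/6}.$$

The last bound uses $d\sqrt a/(a+d)\le\sqrt d/2$. Consequently,

$$\begin{aligned}L&=(1-t)^2a+t^2\|\zeta\|_D^2-2t(1-t)\langle\theta,\zeta\rangle_D\\&\le\frac{ad}{a+d}+(a+d)(t-t^*)^2+Cb^{5/6}\le\frac{ad}{a+d}+Cb^{5/6}.\end{aligned}$$

Here $ad/(a+d)\le\min(O,d)$ and $O\ge ab/(a+b)\ge b^{11/12}/4$. Together with (6.3), this proves (6.2).

We now distinguish two cases. Suppose first that $\|\theta\|_B^2\le b^2$. Then $a\le b^2$ always, and $\|\theta\|_B^2\le(b+1)O$. By (2.1),

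$$\mathbb E_p\|\zeta\|_{B\setminus D}^2\le|B\setminus F|+\mathbb E_p\int_B|\zeta|^2\mathbb 1\{|\zeta|>b^2/2\}\le\frac{4(b+1)}{b^4}\,O+Cb^{-8}.$$

Adding the first bound in (6.2) proves (i) in this case.

Suppose next that $\|\theta\|_B^2>b^2$, so that $O\ge b-1$. On $\mathcal G\cap\{a>b^2\}$ we have $\|\zeta\|_B^2\le2b$, and hence $\sqrt E\ge b/2$. Then $t>0$ and $\|\hat\theta_B-y\|_B=d/\sqrt E\le2$, which gives $L\le(\|\zeta\|_D+2)^2$. So the second bound in (6.2) holds on all of $\mathcal G$. There the loss on $B$ is at most $\|\zeta\|_B^2+Cb^{11/12}$, whose mean is at most

$$b+Cb^{11/12}\le(1+Cb^{-1/12})\,O.$$

This completes the proof of (i).

*Proof of (ii).* For $\omega\in B\setminus S$ we have $y(\omega)=\zeta(\omega)$. By (2.1),

$$\mathbb E_p|\hat\theta_B(\omega)|^2\le\mathbb E_p|\zeta(\omega)|^2\mathbb 1\{|\zeta(\omega)|>b^2\}+2\,\mathbb P_p(t>0)^{1/2},$$

and the first term is at most $Cb^{-8}$. Since $|y|\le b^2$ on $D$ and $|y|>1$ on $B\setminus D$,

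$$E-d=\int_D(|y|^2-1)\le b^4|D\cap S|+\int_{B\setminus S}(|\zeta|^2-1).$$

Lemma 6.1 with $F=B\setminus S$ therefore yields

$$\mathbb P_p(t>0)\le C\exp(-cb^{1/12})+\mathbb P_p\big(b^4|D\cap S|>b^{11/12}/2\big).$$

The last probability is zero if $B\cap S=\emptyset$. For fixed $B$ and $p$ it tends to zero, because

$$\mathbb E_p|D\cap S|=\int_{B\cap S}\mathbb P_p(|y(\omega)|\le b^2)\,d\omega\to0$$

by dominated convergence. This proves (ii). □
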